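\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\CW{\mathcal{W}}
\def\RE{\mathbb{R}}

\title{Reducing Optimal Transport to flows on $(d+1)$-partite graphs by cutting an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Auricchio, Bassetti, Gualandi and Veneroni: for a separable cost, optimal transport between two $d$-dimensional histograms is equivalent to a minimum cost flow problem on a $(d+1)$-partite graph. We show that transport plans and feasible flows are both read off the same object, a list of $2d$ step functions on the unit interval, and that their costs are the same integral. The only tool is that a finite union of intervals can be cut into parts of prescribed lengths. The proof covers every dimension and every separable cost, infinite values included, and it needs no gluing lemma, conditional probabilities, flow decomposition theorem or duality.
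\end{abstract}

\section{Introduction}

Kantorovich-Wasserstein distances are a standard way of comparing histograms in Computer Vision, Statistics and Machine Learning \cite{Rubner,PC}. For two histograms with $n$ bins, one such distance is the value of a linear program with $n^2$ variables. Two common responses to this size are (i) to regularize the problem and accept an approximate value \cite{Cuturi}, and (ii) to use the structure of the cost to obtain a smaller network flow problem \cite{LO,BGV}.

Following the second route, Auricchio, Bassetti, Gualandi and Veneroni \cite{ABGV} proved that $dn^{(d+1)/d}$ variables suffice on a $d$-dimensional grid, provided that the cost is a sum of one term per coordinate. Their reduction underlies the solver of Zhang, Gu, Yuan and Sun \cite{HOT} and the running time bounds of Jacobs and Phillips \cite{JP}. Its harder half turns a flow into a transport plan. This is done in \cite{ABGV} by applying the gluing lemma $d-1$ times and then tracing marginals back through the resulting measures.

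In this note we prove the theorem with a single measure, namely length on $[0,1)$. Each point of the interval stands for a grain of mass, and we write on it the coordinates of its origin and of its destination. Given a flow, the destination is written one coordinate at a time. Nothing already written is changed, so nothing has to be checked again.

The devices we use are classical. Indexing mass by an interval is the idea behind quantile couplings, the north-west corner rule \cite{PC} and Lagrangian models of irrigation \cite{MSM}. Adjoining a variable with a prescribed joint law is known in probability as transfer \cite[Chapter~6]{Kallenberg}. The closest works treat $d=2$. Auricchio \cite{Auricchio} observes that one cost identity is enough once every flow is known to come from a plan, a fact that he takes from the gluing lemma. Zhang et al.\ \cite{HOT} recover a plan greedily, and for $d=2$ our construction can be run so as to return their plan. Our contribution is the argument, which treats all $d$ at once and makes the required marginals correct by construction.

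Section 2 sets up the notation. Section 3 contains the theorem and its complete proof. Section 4 compares the proof with the earlier ones, and Section 5 sums up.

\section{Discrete Optimal Transport: the Setting}

Let $U=\{1,\dots,N\}$, and let $\mu$ and $\nu$ be probability vectors on the grid $G=U^d$. A cost $c$ on $G\times G$ is {\it separable} if
\begin{equation}\label{sep}
c(a,b)=\sum_{i=1}^d\Delta_i(a_i,b_i),\qquad \Delta_i:U\times U\to\RE\cup\{+\infty\}.
\end{equation}
We use the convention $0\cdot\infty=0$. A {\it transport plan} is a probability vector $\pi$ on $G\times G$ whose marginals are $\mu$ and $\nu$, and the optimal transport cost is
\[
\CW_c(\mu,\nu)=\min_{\pi}\sum_{a,b\in G}c(a,b)\,\pi(a,b).
\]
The minimum exists. Indeed, the plans of finite cost form a compact polytope on which the cost is linear, and if this polytope is empty then $\mu\otimes\nu$ is optimal. For $c(a,b)=\|a-b\|_2^2$ the minimum is $W_2^2(\mu,\nu)$, the squared Kantorovich-Wasserstein distance of order 2.

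A {\it piece} is a finite, possibly empty, union of intervals $[\alpha,\beta)\subseteq[0,1)$. A piece of length $m_1+\dots+m_r$, with all $m_j\ge0$, can be {\it cut} into disjoint pieces of lengths $m_1,\dots,m_r$: run through it from left to right, and cut when the length covered reaches $m_1$, then $m_1+m_2$, and so on.

A {\it step function} is a map from $[0,1)$ to a finite set whose level sets are pieces. Its {\it histogram} assigns to each value the length of the corresponding level set. A tuple of step functions is again a step function, and we abbreviate $(Z_j,\dots,Z_k)$ to $Z_{j:k}$.

\section{Equivalence on $(d+1)$-partite Graphs}

The graph of \cite{ABGV} consists of $d+1$ copies $V^{(0)},\dots,V^{(d)}$ of $G$. Its arcs from $V^{(i-1)}$ to $V^{(i)}$ replace the $i$-th coordinate and keep the others:
\[
(b_1,\dots,b_{i-1},a_i,a_{i+1},\dots,a_d)\longrightarrow(b_1,\dots,b_{i-1},b_i,a_{i+1},\dots,a_d).
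\]
Such an arc costs $\Delta_i(a_i,b_i)$. The flow on it is called $f^{(i)}_{b_1,\dots,b_{i-1},a_i,\dots,a_d,b_i}$ in \cite{ABGV}. We list the $a$'s first, and write the same number as
\[
F_i(a_i,\dots,a_d,b_1,\dots,b_i).
\]
For $d=2$ the variables are $F_1(a_1,a_2,b_1)$ and $F_2(a_2,b_1,b_2)$. In general, the arguments of $F_i$ are the $d+1$ consecutive entries of $(a_1,\dots,a_d,b_1,\dots,b_d)$ that start at position $i$.

In this notation, a {\it feasible flow} (a {\it flow chart} in \cite{ABGV}) is a list $F=(F_1,\dots,F_d)$ of nonnegative\footnote{Nonnegativity is implicit in \cite{ABGV}, where the $F_i$ are network flows and are treated as probability measures.} functions on $U^{d+1}$ such that, for all $x\in U^d$,
\begin{align}
\sum_{t\in U}F_1(x,t)&=\mu(x),\label{supply}\\
\sum_{t\in U}F_i(x,t)&=\sum_{s\in U}F_{i-1}(s,x)\qquad(2\le i\le d),\label{balance}\\
\nu(x)&=\sum_{s\in U}F_d(s,x).\label{demand}
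\end{align}
These are the supply, conservation and demand constraints. We write $\mathcal F(\mu,\nu)$ for the set of feasible flows. The cost of $F$ is
\[
R(F)=\sum_{i=1}^d\ \sum_{u\in U^{d+1}}\Delta_i(u_1,u_{d+1})\,F_i(u).
\]

The following statement contains Theorem 1 of \cite{ABGV} and its general form in the Additional Material of that paper.

\begin{theorem}\label{main}
Let $c$ be separable. For every transport plan $\pi$ there is a feasible flow $F$, and for every feasible flow $F$ there is a transport plan $\pi$, such that
\[
R(F)=\sum_{a,b\in G}c(a,b)\,\pi(a,b).
\]
Consequently, $\min_{F\in\mathcal F(\mu,\nu)}R(F)=\CW_c(\mu,\nu)$.
\end{theorem}

\begin{proof}
Call step functions $Z_1,\dots,Z_{2d}:[0,1)\to U$ a {\it labelling} if $Z_{1:d}$ has histogram $\mu$ and $Z_{d+1:2d}$ has histogram $\nu$. For any labelling, the histogram $\pi$ of $Z_{1:2d}$ is a plan. The histograms $F_i$ of $Z_{i:i+d}$ form a feasible flow: \eqref{supply} and \eqref{demand} restate the definition of a labelling, and both sides of \eqref{balance} are the length of $\{Z_{i:i+d-1}=x\}$. By \eqref{sep},
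\begin{equation}\label{cost}
\sum_{a,b\in G}c(a,b)\,\pi(a,b)=\int_0^1\sum_{i=1}^d\Delta_i\big(Z_i(\omega),Z_{i+d}(\omega)\big)\,d\omega=R(F).
\end{equation}
So it suffices to obtain every plan and every feasible flow from a labelling.

Given a plan $\pi$, cut $[0,1)$ into pieces of lengths $\pi(a,b)$, and set $Z_{1:2d}=(a,b)$ on the piece indexed by $(a,b)$.

Given a feasible flow $F$, define $Z_{1:d}$ with histogram $\mu$ in the same way. Then, for $i=1,\dots,d$ in turn and for each $x\in U^d$,
\begin{quote}
cut $\{Z_{i:i+d-1}=x\}$ into pieces of lengths $F_i(x,1),\dots,F_i(x,N)$, and set $Z_{i+d}=t$ on the $t$-th piece.
\end{quote}
This gives $Z_{i:i+d}$ the histogram $F_i$. The set to be cut does have length $\sum_tF_i(x,t)$. For $i=1$ this is \eqref{supply}. For $i>1$ it is \eqref{balance}, because the previous step gave $Z_{i-1:i+d-1}$ the histogram $F_{i-1}$. At the end $Z_{d:2d}$ has histogram $F_d$, so $Z_{d+1:2d}$ has histogram $\nu$ by \eqref{demand}.
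\end{proof}

The integral in \eqref{cost} is a finite sum with no term equal to $-\infty$, and the two equalities only regroup its terms. Infinite costs therefore need no separate treatment. Neither do nodes without flow, whose pieces are empty.

Choosing $\Delta_i(s,t)=(s-t)^2$ gives the case used in computations.

\begin{corollary}
For the squared Euclidean cost, $W_2^2(\mu,\nu)$ is the value of an uncapacitated minimum cost flow problem with $(d+1)N^d$ nodes and $dN^{d+1}$ arcs.
\end{corollary}

The same proof applies in two wider settings.

\paragraph{Arbitrary arc costs.} Suppose that the arc carrying $F_i(u)$ has any cost $c_i(u)\in\RE\cup\{+\infty\}$. Taking $\sum_ic_i(Z_{i:i+d})$ as the integrand in \eqref{cost} proves the theorem for $c(a,b)=\sum_ic_i(a_i,\dots,a_d,b_1,\dots,b_i)$.

\paragraph{Unequal grids.} Each $Z_j$ may take values in a finite set of its own. Hence $\mu$ and $\nu$ may be defined on two different rectangular $d$-dimensional grids.

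\medskip
The Additional Material shows that the plan built from a flow also inherits its sparsity and its integrality.

\section{Comparison with Earlier Proofs}

We first run the construction on a small instance, and then list the steps of other proofs that it removes.

\paragraph{A small instance.} Let $d=N=2$, with the squared Euclidean cost, and let the nonzero flows be
\begin{align*}
F_1(1,1,1)&=\tfrac12, & F_1(2,1,1)&=\tfrac14, & F_1(2,1,2)&=\tfrac14,\\
F_2(1,1,1)&=\tfrac14, & F_2(1,1,2)&=\tfrac12, & F_2(1,2,2)&=\tfrac14.
\end{align*}
Table \ref{ex} shows the labelling. The columns $Z_{1:3}$ display $F_1$, the columns $Z_{2:4}$ display $F_2$, and all four display the plan. Identity \eqref{cost} says that the costs can be added by rows, which gives $\frac14(0+1+2+1)$ for the plan, or by columns, which gives $\frac14+\frac34$ for the flow.

\begin{table}[ht]
\centering
\caption{One labelling carries both a flow and a plan.\label{ex}}
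\medskip
\begin{tabular}{lcccccc}
\toprule
Interval & $Z_1$ & $Z_2$ & $Z_3$ & $Z_4$ & $(Z_1-Z_3)^2$ & $(Z_2-Z_4)^2$\\
\midrule
$[0,1/4)$   & 1&1&1&1&0&0\\
$[1/4,1/2)$ & 1&1&1&2&0&1\\
$[1/2,3/4)$ & 2&1&1&2&1&1\\
$[3/4,1)$   & 2&1&2&2&0&1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Other routes.} We know of five other ways to prove that no flow costs less than $\CW_c(\mu,\nu)$. Some are general techniques that were not written for this graph.

\begin{enumerate}
\item {\bf Iterated gluing.} The proof in \cite{ABGV} shows by induction that each $F_i$ has mass one. It then quotes the gluing lemma to build $d-1$ measures on larger and larger spaces, and descends through them to identify the marginals and the cost. Above, one cutting instruction replaces all of these steps. There is no descent, since the histogram of $Z_{i:i+d}$ is fixed as soon as $Z_{i+d}$ is defined.

\item {\bf Random walk.} One can divide each arc flow by the total flow through its tail, and run the resulting Markov chain. For $d=2$ this gives the plan in \cite[Lemma~5]{Auricchio}. In our indexing it is the classical Markov extension of overlapping marginals \cite{Vorobev,Pivato}, and \cite{MMBS} uses the idea for shortest path costs. This is the shortest earlier route that we know, and our proof shares its single pass through the layers. In addition to that pass, it must define the transition probabilities, deal with zero denominators, and construct a law on paths having these transitions. None of the three steps occurs above, because the numbers $F_i(x,t)$ are used as they are.

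\item {\bf Path decomposition.} The theorem follows from the flow decomposition theorem \cite[Chapter~3]{AMO}, since every path from $a\in V^{(0)}$ to $b\in V^{(d)}$ costs $c(a,b)$. The difficulty then lies in the quoted result. To prove it, one finds a path of positive flow, subtracts its bottleneck value, checks that the remainder is a flow, and shows that the process ends. Our proof never alters the flow and has a fixed number of stages.

\item {\bf Greedy recovery.} For $d=2$, \cite[Algorithm~1]{HOT} applies the north-west corner rule at each middle node. Its analysis \cite[Proposition~1]{HOT} follows the residual flows through the loops and shows by contradiction that they are exhausted. If the pieces of $\mu$ are laid out in lexicographic order, cutting from left to right produces the same plan, with no residuals to follow.

\item {\bf Duality.} One can extend optimal Kantorovich potentials to the middle layers by shortest paths, in the spirit of \cite[Section~6.3]{PC}. This rests on strong duality, requires care with infinite costs, and compares only the optimal values.
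\end{enumerate}

\section{Conclusions}

Transport plans and feasible flows on the $(d+1)$-partite graph are two summaries of one labelled interval. A plan is the histogram of all $2d$ labels, and a flow is the list of histograms of $d+1$ consecutive labels. Each term of a separable cost involves two labels that are $d$ positions apart, so either summary determines the cost. Cutting shows that every plan and every flow occurs, which proves the theorem of \cite{ABGV} in full.

\section*{Additional Material}

The next result is a by-product of the construction and is not used in the proof of Theorem \ref{main}.

\begin{theorem}
Let $F$ be a feasible flow that is positive on $m$ arcs and passes through $k$ nodes of $V^{(1)}\cup\dots\cup V^{(d-1)}$. Let $\pi$ be the plan obtained in the proof of Theorem \ref{main}, with all cuts made from left to right. Then $\pi$ has at most $m-k$ positive entries. If $M$ is a positive integer and all values of $F$ are multiples of $1/M$, then so are all values of $\pi$.
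\end{theorem}

\begin{proof}
Let $m_i$ be the number of positive values of $F_i$, and let $k_i$ be the number of nodes of $V^{(i)}$ with positive outflow. The definition of $Z_{1:d}$ divides $[0,1)$ into $k_0$ intervals. Cutting a piece into $r\ge1$ nonempty pieces adds at most $r-1$ division points, so step $i$ adds at most $m_i-k_{i-1}$ of them. The final number of intervals is therefore at most
\[
k_0+\sum_{i=1}^d(m_i-k_{i-1})=m-k,
\]
and $Z_{1:2d}$ is constant on each. This proves the first claim.

Under the second hypothesis, the values of $\mu$ are multiples of $1/M$ by \eqref{supply}, so every prescribed length is such a multiple. By induction on the cuts, every piece is then a union of intervals $[j/M,(j+1)/M)$ with $j$ an integer. The same holds for the level sets of $Z_{1:2d}$, whose lengths are the values of $\pi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin. {\it Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

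\bibitem{Auricchio} G.~Auricchio. On the Pythagorean structure of the optimal transport for separable cost functions. arXiv:2105.07278, 2021.

\bibitem{ABGV} G.~Auricchio, F.~Bassetti, S.~Gualandi and M.~Veneroni. Computing Kantorovich-Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. arXiv:1805.07416, 2018.

\bibitem{BGV} F.~Bassetti, S.~Gualandi and M.~Veneroni. On the computation of Kantorovich-Wasserstein distances between 2D-histograms by uncapacitated minimum cost flows. arXiv:1804.00445, 2018.

\bibitem{Cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. {\it Advances in Neural Information Processing Systems} 26, 2013.

\bibitem{JP} P.~M. Jacobs and J.~M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.

\bibitem{Kallenberg} O.~Kallenberg. {\it Foundations of Modern Probability}, second edition. Springer, 2002.

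\bibitem{LO} H.~Ling and K.~Okada. An efficient Earth Mover's Distance algorithm for robust histogram comparison. {\it IEEE Transactions on Pattern Analysis and Machine Intelligence} 29, 2007.

\bibitem{MSM} F.~Maddalena, S.~Solimini and J.-M. Morel. A variational model of irrigation patterns. {\it Interfaces and Free Boundaries} 5, 2003.

\bibitem{MMBS} I.~Maksimov, N.~Morozov, D.~Belomestny and S.~Samsonov. Your GFlowNet secretly learns an optimal transport plan. arXiv:2606.06272, 2026.

\bibitem{PC} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. arXiv:1803.00567, 2018.

\bibitem{Pivato} M.~Pivato. Building a stationary stochastic process from a finite-dimensional marginal. arXiv:math/0108081, 2001.

\bibitem{Rubner} Y.~Rubner, C.~Tomasi and L.~J. Guibas. The Earth Mover's Distance as a metric for image retrieval. {\it International Journal of Computer Vision} 40, 2000.

\bibitem{Vorobev} N.~N. Vorob'ev. Markov measures and Markov extensions. {\it Teoriya Veroyatnostei i ee Primeneniya} 8(4):451--462, 1963.

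\bibitem{HOT} G.~Zhang, Z.~Gu, Y.~Yuan and D.~Sun. HOT: an efficient Halpern accelerating algorithm for optimal transport problems. arXiv:2408.00598, 2024.

\end{thebibliography}

\end{document}
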